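# A NOTE ON THE DISTANCE TO FAILURE IN WEISZFELD'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

Weiszfeld's algorithm for the weighted Fermat problem converges unless it lands on a non-optimal vertex. Fix m vertices that affinely span n-space, n ≥ 2, and start in a bounded region, at distance at least ε from every starting point that fails. This note asks how many exact steps are needed to reach a fixed accuracy. If m = n + 1, then O(log(1/ε)) steps suffice. If m = n + 2, then O(log²(1/ε)) steps suffice, and this order is attained. If m ≥ n + 3, no function of ε serves for all problems, even with a constant that depends on the problem. In the plane, this breakdown occurs at five points. We also show that O(r^(m−n−1)) starting points fail within r steps, that this exponent is best possible, and that the exact exponents 3/2, 7/4, 15/8, … occur.

## 1. Introduction

Let $A_1,\dots,A_m$ be distinct *vertices* that affinely span $E^n$, $n\ge2$, and let $w_1,\dots,w_m$ be positive *weights*. Write $d_i(P)=|P-A_i|$. The function $f=\sum_i w_id_i$ has a unique minimum point $M$. Weiszfeld [11] proposed to find it by iterating

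$$T(P)=\sum_i\frac{w_i}{d_i(P)}A_i\Big/\sum_i\frac{w_i}{d_i(P)},\qquad T(A_i)=A_i .$$

Kuhn [9] proved that the *run* $P_r=T^r(P_0)$ converges to $M$ if it meets no vertex, and gave an example in which it stops at a wrong one. Let $F_r$ be the set of $P$ for which $T^r(P)$ is a non-optimal vertex. Then $F=\bigcup_rF_r$ is the set of starting points that fail.

Kuhn also asserted that $F$ is denumerable. Chandrasekaran and Tamir [6] showed that this can be false for vertices in a hyperplane, and conjectured that it holds for spanning vertices. Brimberg [3] gave a proof, which was criticized in [5] and revised in [4]. On the speed of the algorithm, Katz [8] found the local rates at $M$. Beck and Sabach [1] proved an $O(1/r)$ error bound from a special start that is better than every non-optimal vertex. Neither result measures the time spent in getting past those vertices.

It is natural to expect this time to be governed by the distance from $P_0$ to $F$. Let $\Omega$ be the set of points whose distance from the convex hull of the vertices is at most the diameter of that hull. Fix $\eta>0$, let $\tau(P)$ be the least $r$ with $f(T^r(P))\le f(M)+\eta$, and put

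$$S(\varepsilon)=\sup\{\tau(P):P\in\Omega,\ \operatorname{dist}(P,F)\ge\varepsilon\}.$$

By Kuhn's theorem and the continuity of $T$, the function $\tau$ is locally bounded off $F$. Hence $S(\varepsilon)$ is finite, by compactness.

**1.1. Problem:** *How fast can $S(\varepsilon)$ grow as $\varepsilon\to0$, and how fast can the number $|F_r|$ grow as $r\to\infty$?*

Throughout, $q=m-n-1$ and $L=\log(1/\varepsilon)$. We prove that $S(\varepsilon)=O(L)$ if $q=0$ and $S(\varepsilon)=O(L^2)$ if $q=1$ (3.2). For every $q\ge1$ there are problems with $S(\varepsilon)\ge cL^{2^q}$ (5.1). The main result (5.2) is that for $q\ge2$ the finiteness supplied by Kuhn's theorem cannot be improved to any rate. Finally, $|F_r|=O(r^q)$, this order is attained, and for $q\ge1$ so is the exact order $r^{2-2^{1-q}}$ (3.3, 5.3, 5.4).

Constants may depend on the problem, and arithmetic is exact. The examples have unequal weights and specially placed vertices with real coordinates. Their slow starting points are also specially chosen, and need not lie in the convex hull.

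Two ideas have precedents elsewhere. Du et al. [7] slow down gradient descent on a non-convex function by a chain of saddle points, each of which multiplies the delay by a constant. We use a chain of vertices, each of which squares it. The ratio of logarithms of two multipliers, which drives 5.2, is analogous to Palis's invariant of a saddle connection [10].

## 2. The algorithm

We take the following facts from [9]. The map $T$ is continuous. Its fixed points are $M$ and the vertices, and at all other points $f(T(P))<f(P)$. The vertex $A_k$ is non-optimal exactly when $|R_k|>w_k$, where $R_k=\sum_{i\ne k}w_i(A_i-A_k)/d_i(A_k)$.

Call a vertex *interior* or *boundary* according to its position in the convex hull. Every non-vertex is mapped into the interior of the hull, so a boundary vertex has no preimage but itself.

The map $T$ is semialgebraic, and we use two standard facts from [2, Chapter 2]. First, a denumerable semialgebraic set is finite, and the finite fibres of a semialgebraic map have bounded size. Second, Łojasiewicz's inequality holds: if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u$ vanishes wherever $v$ does, then $|u|\le C|v|^c$. Here and below, $c$ and $C$ are positive constants that may change from line to line.

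The first lemma implies the denumerability statement of [3, 4]. We give a proof because we need this form of it.

**2.1.** *The sets $T^{-1}(Y)$ are finite and of bounded size. Each has at most one point on any sphere centred at $Y$.*

*Proof.* Take $Y=0$. A vertex belongs to $T^{-1}(0)$ only if it is $0$, so we may assume that $0$ is interior to the hull. Let $i$ range over the vertices $A_i\neq0$; they have the same hull. A non-vertex $P$ has $T(P)=0$ exactly when $\sum_i w_iA_i/d_i(P)=0$.

For $s>-\min_i|A_i|^2$, consider

$$\Phi_s(X)=\sum_iw_i\,(s-2X\cdot A_i+|A_i|^2)^{1/2}$$

on the set where all radicands are non-negative. This set is a bounded polytope with $0$ in its interior. In the interior, the Hessian of $\Phi_s$ is negative definite. At a boundary point, the derivative towards $0$ is $+\infty$. Hence $\Phi_s$ has exactly one interior critical point $X(s)$, and it is analytic in $s$ by the implicit function theorem.

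Each non-vertex $P\in T^{-1}(0)$ satisfies $P=X(|P|^2)$, which proves the second assertion. The analytic function $|X(s)|^2-s$ is positive for $s<0$, so its zeros are isolated. Thus every fibre is denumerable, and the first assertion follows. ∎

To study a vertex $A_k$, put $x=P-A_k$ and

$$V(x)=\sum_{i\ne k}\frac{w_i(A_i-A_k)}{d_i(P)},\qquad U(x)=\sum_{i\ne k}\frac{w_i}{d_i(P)} .$$

These functions are smooth near $x=0$, and

$$T(P)-A_k=\frac{|x|\,V(x)}{w_k+|x|\,U(x)} .\tag{1}$$

Moreover $V(0)=R_k$, and the derivative

$$J=DV(0)=\sum_{i\ne k}w_i(A_i-A_k)(A_i-A_k)^{\mathsf T}/d_i(A_k)^3$$

is positive definite. Informally, $T$ folds a neighbourhood of the vertex into a thin spike pointing along $R_k$.

**2.2.** *Let $A_k\ne M$ be taken as origin. There are constants $c,C,\alpha>0$ and $\lambda>1$ such that the following hold for all small $\varrho>0$. Here $\Lambda_k$ is the set of $x$ with $0<|x|\le2\varrho$ that make an angle at most $\alpha$ with $R_k$.*

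(a) *If $0<|x|\le2\varrho$, then $\lambda|x|\le|T(x)|\le C|x|$, the angle between $T(x)$ and $R_k$ is at most $\alpha/2$, and $f(T(x))\le f(0)-c|T(x)|$.*

(b) *$T$ is one-to-one on $\Lambda_k$.*

(c) *Suppose $z\in\Lambda_k$, $0<|x|\le2\varrho$, and both $T(x)$ and $y$ are within $c|z|^2$ of $T(z)$. Then $y=T(x^*)$ for some $x^*$ with $|x^*-x|\le C|y-T(x)|/|z|^2$.*

*Proof.* Put $\rho=|R_k|/w_k>1$ and $e=R_k/|R_k|$. For any fixed $\alpha$, part (a) follows from

$$T(x)=\rho|x|e+O(|x|^2),\qquad f(y)=f(0)+w_k|y|-R_k\cdot y+O(|y|^2).$$

Let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $e$. Write $x=s\theta$ with $|\theta|=1$, and give $y=T(x)$ the coordinates $a=y\cdot e$ and $v=\Pi y/a^2$. Since $\Pi V(0)=0$, formula (1) shows that $\Psi(s,\theta)=(a,v)$ extends smoothly to all small $s$ of either sign. At $s=0$,

$$a=0,\qquad \partial a/\partial s=\rho,\qquad v=\Pi J\theta/(\rho|R_k|).$$

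Thus $\Psi(s,\theta)=\Psi(0,e)$ exactly when $s=0$ and $\theta$ lies on the line through $e$ with direction $J^{-1}e$. Because $e\cdot J^{-1}e>0$, this line cuts the unit sphere transversally in two points, and $D\Psi$ is invertible at both. Hence, over a small ball $\mathcal B$ about $\Psi(0,e)$, the map $\Psi$ has exactly two inverse branches, both Lipschitz.

For small $\alpha$ and $\varrho$, the set $\Lambda_k$ lies in the range of one branch and is mapped into the concentric ball of half the radius. This proves (b). On the ball of radius $c|z|^2$ about $T(z)$, the coordinates $(a,v)$ have Lipschitz constant $C/|z|^2$. They therefore stay in $\mathcal B$ if $c$ is small. Applying the branch through $x$ gives (c); note that $a>0$ forces $s>0$. ∎

## 3. Statement and proof of the upper bounds

Let $O_k$ be the closed ball of radius $\varrho$ about the non-optimal vertex $A_k$. Take $\varrho$ so small that these balls are disjoint and $T(O_k)$ misses $O_l$ for $l\ne k$.

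For a boundary vertex we also require that $T(\Omega\setminus O_k)$ miss $O_k$. This is possible: $T$ increases $d_k$ in a fixed open neighbourhood of $A_k$, and the image of the rest of $\Omega$ is compact and does not contain $A_k$.

A *visit* to $A_k$ is a maximal block of consecutive iterates in $O_k$. By 2.2(a), a visit that begins at distance $d>0$ from the vertex has length $O(1+\log(1/d))$. Only first visits can be long.

**3.1.** *Let $P_0\in\Omega$, and suppose that $P_0,\dots,P_{j-1}$ are non-vertices at which $f>f(M)+\eta$. Then the number of visits among these iterates is bounded independently of the run, and so is the number of iterates not belonging to a first visit. A visit to a boundary vertex must begin at $P_0$.*

*Proof.* Remove the interiors of the $O_k$ from $\{P\in\Omega:f(P)\ge f(M)+\eta\}$. What remains is compact and contains no fixed point, so a step from it lowers $f$ by at least a constant. This bounds the number of iterates outside the balls, and hence the number of visits.

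By 2.2(a), the first iterate after a visit to $A_k$ has $f\le f(A_k)-c\varrho$. Since $f$ is Lipschitz, all later iterates keep a fixed distance from $A_k$. Later visits therefore have bounded length. The last assertion follows from the choice of $\varrho$. ∎

**3.2. Rate Theorem:** *If $m=n+1$, then $S(\varepsilon)=O(L)$. If $m=n+2$, then $S(\varepsilon)=O(L^2)$.*

*Proof.* Let $P_0\in\Omega$ and $\operatorname{dist}(P_0,F)\ge\varepsilon$, with $\varepsilon$ small. Non-optimal vertices belong to $F$, so a visit beginning at $P_0$ has length $O(L)$. If $m=n+1$, there is no interior vertex, and 3.1 finishes the proof.

If $m=n+2$, there is at most one interior vertex $A$. Suppose that it is non-optimal and that the first visit to it begins at $P_j$, with $0<j<\tau(P_0)$. Put $d=|P_j-A|$. It suffices to show that $d\ge\exp(-C_1L^2)$ for some constant $C_1$.

Let $P_0,\dots,P_t$ be the initial visit to a boundary vertex $A_k$; put $t=0$ if there is none. Then $t=O(L)$, and $j-t$ is at most a constant $p$ by 3.1. For each fixed $i$, Łojasiewicz's inequality gives

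$$\operatorname{dist}(P,F_i)\le C|T^i(P)-A|^c\qquad(P\in\Omega).\tag{2}$$

By 2.2(b), the successive preimages of a point within $\Lambda_k$ are unique as long as they exist. The set $F_p$ is finite by 2.1. So there is a constant $t_0\ge2$ such that, for every $k$, a point of $F_p$ with $t_0-1$ successive preimages in $\Lambda_k$ has infinitely many.

If $t<t_0$, apply (2) to $P_0$ to get $d\ge c\varepsilon^C$. Suppose then that $t\ge t_0$ and $d<\exp(-C_1L^2)$. By (2), there is $Y_t\in F_p$ with $|Y_t-P_t|\le Cd^c$. Apply 2.2(c) with $x=z=P_i$, for $i=t-1,\dots,1$ in turn. Since $d_k(P_i)\ge\varepsilon$, for large $C_1$ we obtain points $Y_i$ with

$$T(Y_i)=Y_{i+1},\qquad |Y_i-P_i|\le(C/\varepsilon^2)^{t-i}\,Cd^c\le\varepsilon^5 .$$

By 2.2(a), these points lie in $\Lambda_k$. The choice of $t_0$ now gives $Z\in\Lambda_k$ with $T(Z)=Y_1$, and $d_k(Z)\ge c\varepsilon$. Apply 2.2(c) once more, with $z=Z$, $x=P_0$ and $y=Y_1$. It produces a point of $F$ within $C\varepsilon^3$ of $P_0$, a contradiction. ∎

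Repeated use of 2.1 bounds $|F_r|$ by an exponential in $r$. The structure of the visits gives much more.

**3.3. Counting Theorem:** *$|F_r|=O(r^q)$.*

*Proof.* By 2.1 it suffices to count the non-vertices of $F_r\cap\Omega$. Choose $\eta$ so that $f>f(M)+\eta$ at every non-optimal vertex, and apply 3.1 to the part of a failing run that precedes its terminal vertex.

The terminal vertex is interior. It has not been visited, since by 2.2(a) a visit would take $f$ below its value there. There are at most $q$ interior vertices, and at most one boundary vertex is visited. So there are at most $q$ first visits.

Record, for each iterate, which ball contains it, if any. By 3.1 there are $O(r^q)$ possible records. Given the record and the terminal vertex, reconstruct the run backwards. An iterate of a visit, other than its first, lies in $\Lambda_k$ and is determined by its image. Boundedly many other iterates remain, and 2.1 leaves boundedly many choices for each. ∎

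## 4. A chain of vertices

Let $q\ge1$. We shall place $q+1$ light vertices so that the spike of each passes through the next.

Work in the plane of the first two coordinates, and put $H_\pm=(\pm1,0)$. The *light* vertices $B_0,\dots,B_q$ lie in this plane and have a small weight $\delta$. There are $n$ *heavy* vertices. One is $H_-$, with weight 1. If $n=2$, the other is $H_+$, with weight 1. If $n\ge3$, the others have weight $1/(n-1)$ each and form a regular simplex, perpendicular to the plane, with centre $H_+$ and circumradius $\delta$.

The plane is invariant under $T$. For points in it, the simplex acts as a single vertex at $H_+$ with distance function $(|P-H_+|^2+\delta^2)^{1/2}$. Also, every preimage of a point of the plane lies in the plane, since by 2.1 it is fixed by all symmetries of the simplex.

We first describe the positions at $\delta=0$. For a point $B$ near $(1,1)$, put

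$$d_\pm=|H_\pm-B|,\quad u_\pm=\frac{H_\pm-B}{d_\pm},\quad R=u_++u_-,\quad U^0=\frac1{d_+}+\frac1{d_-},\quad J=\sum_\pm\frac{u_\pm u_\pm^{\mathsf T}}{d_\pm}.$$

Let $e=R/|R|$, and let $e^\perp$ be $e$ turned counterclockwise through a right angle. Then $u_\pm=e\cos\gamma\pm e^\perp\sin\gamma$ with $0<\gamma<\pi/2$. The number $\mu=(1/d_+-1/d_-)\sin\gamma\cos\gamma$ is positive. Since $DR=J-U^0I$,

$$Je^\perp=\mu e+(U^0\sin^2\gamma)\,e^\perp,\qquad (DR)e=-(U^0\sin^2\gamma)\,e+\mu e^\perp .$$

The first equation shows that the angle $\beta$ from $e$ to $\nu=Je^\perp/|R|$ lies in $(0,\pi/2)$. The second shows that, as $B$ moves in the direction $e$, the vector $R$ shortens and turns counterclockwise. Define

$$B_0=(1,1),\qquad B_{k+1}=B_k+\frac{hR(B_k)}{|R(B_k)|+hU^0(B_k)},\tag{3}$$

and let $e_k,\nu_k,\beta_k$ be the values of $e,\nu,\beta$ at these points. Fix $h>0$ so small that:

- all the points are within $1/4$ of $(1,1)$;
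- the numbers $|R(B_k)|$ decrease strictly;
- the angles $\omega_k$ from $e_k$ to $e_{k+1}$ are positive, have sum less than $\pi/2$, and satisfy $\omega_k+2\beta_{k+1}<\pi$.

The open ray from $B_k$ in the direction $e_k$ then contains no light vertex except $B_{k+1}$, and none at all if $k=q$.

For $\delta>0$ the positions must be adjusted slightly. Write $V_k,U_k$ for the functions in (1) at $B_k$, and put $\kappa_k=\delta/|V_k(0)|$. Up to the end of 4.4, constants are independent of $\delta$ and of the index $j$.

**4.1.** *There are positions $B_k(\delta)$, continuously differentiable near $\delta=0$ and given by (3) at $\delta=0$, with the following property. For small $\delta>0$ and each $k<q$, there are points $Z_{k,j}$, $j\ge0$, such that $Z_{k,0}=B_{k+1}$, $T(Z_{k,j+1})=Z_{k,j}$, and*

$$Z_{k,j}-B_k=h\kappa_k^{\,j}\,(e_k+O(\delta))\qquad(j\ge1).$$

*Proof.* Regard $\delta$ and the positions as independent parameters, and drop the index $k$. Put $Z_j-B=h\kappa^j\xi_j$. By (1), the equations $T(Z_{j+1})=Z_j$ become

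$$\xi_j=G(\kappa^j,\xi_{j+1}),\qquad G(z,\xi)=\frac{|\xi|\,V(h\kappa z\xi)}{|V(0)|+hz|\xi|\,U(h\kappa z\xi)} .$$

For $\xi$ near $\hat e=V(0)/|V(0)|$, the function $G$ is smooth in its arguments and in the parameters, also at $\delta=0$. Since $G(0,\xi)=|\xi|\hat e$, we may write $G(z,\hat e+y)=\hat e+zG_1(z,y)+G_2(z,y)y$, with $G_1,G_2$ smooth and $G_2(0,0)=\hat e\hat e^{\mathsf T}$.

For $j\ge1$, put $\xi_j=\hat e+2^{-j}\zeta_j$. The equations with $j\ge1$ read

$$\zeta_j=(2\kappa)^jG_1+\tfrac12G_2\,\zeta_{j+1},$$

where $G_1,G_2$ are evaluated at $(\kappa^j,2^{-j-1}\zeta_{j+1})$. For small $|\kappa|$ and $\sup_j|\zeta_j|$, the right sides have first and second derivatives bounded uniformly in $j$. They therefore define a $C^1$ map of the parameters and of $\zeta$ in the space of bounded sequences. At $\delta=0$, the sequence $\zeta=0$ is a solution, and the derivative of the map in $\zeta$ has norm $1/2$. The implicit function theorem gives a $C^1$ solution $\zeta=O(\delta)$.

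The equations with $j=0$ remain. They are $B_{k+1}=B_k+hG(1,\xi_1)$, one for each $k<q$, with $B_0=(1,1)$. At $\delta=0$ they reduce to (3), whose Jacobian in $B_1,\dots,B_q$ is block triangular with identity diagonal blocks. A second use of the implicit function theorem completes the proof. ∎

Call the resulting problem the *chain problem* with parameter $\delta$, and put $s_{k,j}=|Z_{k,j}-B_k|$. Let $D_k$ be the closed disc in the plane with centre $B_k$ and radius $K\delta$, where $K$ is a large constant. Take $K\ge3h/|R(B_k)|$ for all $k$. For small $\delta$, formulas (1) and (3) then give

$$|T(P)-B_k|\le2|P-B_k|/\kappa_k\qquad(P\in D_k),\tag{4}$$

and, for $k<q$,

$$2s_{k,1}\le K\delta,\qquad |T(P)-B_k|>s_{k,0}\quad\text{if }P\in D_k,\ |P-B_k|=K\delta.\tag{5}$$

As $\delta\to0$, the function $f$ tends to $d_++d_-$ in the plane. Hence, for small $\delta$,

$$f>2.2\ \text{ on every }D_k,\qquad f<2.1\ \text{ in a fixed neighbourhood of the segment }H_-H_+ .\tag{6}$$

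In particular, the light vertices are non-optimal. A failing run has very little freedom.

**4.2.** *If $K$ is large and $\delta$ is small, every point of $F$ is a heavy vertex or lies in some $D_k$. If $P\in F\cap D_k$ and $P\ne B_k$, then $k<q$, and $T(P)$ lies in $D_k\setminus\{B_k\}$ or in $D_{k+1}$.*

*Proof.* The heavy vertices are boundary vertices. A failing run that does not start at one of them therefore ends at a light vertex. It lies in the plane, and $f>2.2$ all along it.

If $P$ is in the plane and outside the discs, the share of $B_k$ in the average $T(P)$ is at most

$$\delta|P-H_-|/|P-B_k|\le\delta+3/K .$$

So $T(P)$ is within $C(\delta+1/K)$ of the segment $H_-H_+$, and $f(T(P))<2.1$. This proves the first assertion.

If $P\in D_k\setminus\{B_k\}$, then by (1) the vector $T(P)-B_k$ is non-zero and has direction $e_k+O(\delta)$. The only discs that can contain $T(P)$ are thus $D_k$ and $D_{k+1}$. A run from $D_q\setminus\{B_q\}$ that stays in the discs would never reach a vertex, so $k<q$. ∎

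We next compare other runs with the points $Z_{k,j}$. The *offset* of a point $X\ne B_k$ of the plane from $Z_{k,j}$ is the pair $(\sigma,\varphi)$, where $\sigma=\log(|X-B_k|/s_{k,j})$ and $\varphi\in(-\pi,\pi]$ is the angle from $Z_{k,j}-B_k$ to $X-B_k$. Say that $X$ is *abreast* of $Z_{k,j}$ if $|\sigma|\le\Gamma|\varphi|$. The constant $\Gamma$ is chosen so that $\Gamma\sin\psi\ge2$ on each of the intervals

$$I_k=\left[\tfrac12\omega_k,\ \tfrac12(\pi+\omega_k+2\beta_{k+1})\right]\subset(0,\pi).$$

The following lemma says that a step from distance $s$ multiplies a small angular offset by about $s$.

**4.3.** *Let $\delta$ be small, $k<q$, $j\ge0$ and $s=s_{k,j+1}$. Let $Y$ be abreast of $Z_{k,j}$, with offset $(\sigma',\varphi')$.*

(a) *If $X\in D_k$ and $T(X)=Y$, then $X$ is abreast of $Z_{k,j+1}$, and its offset $(\sigma,\varphi)$ satisfies $|\varphi'|\le Cs|\varphi|$. If $\varphi'\ge0$, then $0\le\varphi\le2\beta_k+O(\delta)$.*

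(b) *If $|\varphi'|\le cs$, then there is such an $X$ with $|\varphi|\le|\varphi'|/(cs)$.*

*Proof.* Drop the index $k$ and take $B_k$ as origin. Write $x,y,z$ for $X,Y,Z_{j+1}$. Let $\Theta(x)$ be the polar angle of $V(x)$; its gradient on the disc is $\nu+O(\delta)$. By (1), the equation $T(x)=y$ is equivalent to

$$\varphi'=\Theta(x)-\Theta(z),\qquad \delta|y|/|x|=|V(x)|-|y|\,U(x).\tag{7}$$

For (a), both sides of the second equation equal $\delta|V(x)|/(\delta+|x|U(x))$, which lies between positive constants. Take logarithms and subtract the same equation for $z$. This gives

$$|\sigma'-\sigma|\le C(|x-z|+|\sigma'|).$$

But $|\sigma'|\le\Gamma|\varphi'|\le C|x-z|$, so $|\sigma|\le C|x-z|=O(\delta)$. Consequently $|x-z|\le Cs(|\sigma|+|\varphi|)$. As $s=O(\delta)$, it follows that $|\sigma|\le C\delta|\varphi|$. Thus $X$ is abreast of $Z_{j+1}$.

Up to an error $O(\delta s|\varphi|)$, the vector $x-z$ is the chord of the circle of radius $s$ that starts in the direction $e$ and subtends the angle $\varphi$. The first equation of (7) therefore yields

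$$\varphi'=2s|\nu|\sin(\varphi/2)\,\big[\sin(\beta-\varphi/2)+O(\delta)\big].\tag{8}$$

In particular $|\varphi'|\le Cs|\varphi|$. Since $0<\beta<\pi/2$, the bracket is positive for $-\pi<\varphi<0$ and negative for $2\beta+C\delta<\varphi\le\pi$. In both cases $\varphi'<0$. This proves (a).

For (b), we have $\sigma'=O(\delta)$. Fix $\varphi\in[-\beta,\beta]$, and let $x$ be the point at distance $l\in[0,2s]$ on the ray making the angle $\varphi$ with $z$. It lies in the disc by (5). The map

$$l\mapsto\delta|y|\big/\big(|V(x)|-|y|U(x)\big)$$

has values $s(1+O(\delta))$ and derivative $O(\delta)$. It therefore has a unique fixed point, which depends continuously on $\varphi$ and solves the second equation of (7). At this point,

$$\Theta(x)-\Theta(z)=s\big[2|\nu|\sin(\varphi/2)\sin(\beta-\varphi/2)+O(\delta)\big].$$

The right side is below $-cs$ at $\varphi=-\beta$ and above $cs$ at $\varphi=\beta$. Hence some intermediate $\varphi$ solves the first equation also. On $[-\beta,\beta]$ the bracket in (8) is bounded below by a positive constant, which gives the bound on $|\varphi|$. ∎

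Because the chain turns counterclockwise, all failing runs keep to one side of it.

**4.4.** *Let $\delta$ be small, let $X\in F\cap D_k$, $X\ne B_k$, and suppose its run first enters $D_{k+1}$ after $t$ steps. Then $X$ is abreast of $Z_{k,t}$, with $0\le\varphi\le2\beta_k+O(\delta)$. If $k\ge1$, then $X$ is also abreast of $Z_{k-1,0}$, with angular offset between $c\kappa_k^t$ and $C\kappa_k^t$.*

*Proof.* The first assertion implies the second. Indeed, it shows that $|X-B_k|$ is of order $\kappa_k^t$, and that the angle $\psi$ from $B_k-B_{k-1}$ to $X-B_k$ lies in $I_{k-1}$. The offset of $X$ from $Z_{k-1,0}=B_k$ is

$$\frac{|X-B_k|}{s_{k-1,0}}\,\big(\cos\psi+O(\delta),\ \sin\psi+O(\delta)\big),$$

and the choice of $\Gamma$ applies.

Now use induction on the number of steps before the run reaches a vertex. By 4.2, the point $T(X)$ is $B_{k+1}$, or is a non-vertex of $F$ in $D_k$ or $D_{k+1}$. In each case it is abreast of $Z_{k,t-1}$ with non-negative angular offset: trivially in the first case, and by induction in the others. Apply 4.3(a). ∎

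From here on, $\delta$ lies in an interval $(0,\delta_0)$ on which 4.1–4.4 hold, and constants may depend on $\delta$. Put $a_k=\log(1/\kappa_k)$. We can now say how long a failing run may have stayed in the preceding disc.

**4.5.** *Let $k\le q-2$, and let $Y\in F\cap D_{k+1}$ be a point whose run first enters $D_{k+2}$ after $j$ steps. Let $t\ge1$. For $Y$ to have $t$ successive preimages in $D_k$, it is necessary that $ja_{k+1}\ge\frac12a_kt^2-Ct$, and sufficient that $ja_{k+1}\ge\frac12a_kt^2+Ct$.*

*Proof.* By 4.4, $Y$ is abreast of $Z_{k,0}$, with an angular offset $\varphi_0$ of order $\exp(-ja_{k+1})$. If the preimages exist, 4.3(a) gives $\varphi_0\le\pi\prod_{i=1}^t(Cs_{k,i})$. Conversely, if $\varphi_0\le\prod_{i=1}^t(cs_{k,i})$, then 4.3(b) can be applied $t$ times. By 4.1, both products have logarithm $-\frac12a_kt^2+O(t)$. ∎

## 5. Statement and proof of the lower bounds

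Take $\eta=1/10$; the results then hold for smaller $\eta$ as well. By (6), a run has not reached this accuracy while it is in one of the discs. The first result shows that each link of the chain can square the delay. For $q=1$ it matches 3.2.

**5.1.** *Every chain problem has $S(\varepsilon)\ge cL^{2^q}$ for all small $\varepsilon$.*

*Proof.* Let $k<q$ and let $\ell$ be large. Consider a path in the plane from a point within $\exp(-\ell)$ of $B_k$ to a point outside $D_k$. We claim that a power of $T$ maps an initial piece of it onto a path joining $D_k$ to a point within $\exp(-c\ell^2)$ of $B_{k+1}$.

By (4), there is an integer $t\ge c\ell$ such that the conditions

$$|T^i(X)-B_k|<K\delta\quad(0\le i<t),\qquad |T^t(X)-B_k|<s_{k,0}$$

hold at the beginning of the path. They fail at its end. Let $X$ be the first point at which they fail; there they hold as weak inequalities. By (5), equality for some $i<t$ would violate the next inequality. Hence $|T^t(X)-B_k|=s_{k,0}$, so $T^t(X)$ is abreast of $Z_{k,0}$. Applying 4.3(a) $t$ times gives

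$$|T^t(X)-B_{k+1}|\le C\prod_{i=1}^t(Cs_{k,i})\le\exp(-c\ell^2).$$

This proves the claim. The image path, reversed, satisfies its hypothesis at $B_{k+1}$.

Start with the segment $\{B_0-le_0:C\varepsilon\le l\le2K\delta\}$, which lies in $\Omega$. By 4.4, the directions from $B_0$ to the other points of $F\cap D_0$ are bounded away from $-e_0$. By 4.2, the rest of $F$ is at a fixed distance from the segment. For suitable $C$, the whole segment is thus at distance at least $\varepsilon$ from $F$.

After $q$ uses of the claim, some point of the segment has an iterate within $\exp(-cL^{2^q})$ of $B_q$. By (4), its run then stays in $D_q$ for at least $cL^{2^q}$ steps. ∎

One might now guess that $L^{2^q}$ is the true order for every $q$. It is not, and no other function is. The reason is that a small change in $\delta$ can destroy an isolated failing point and leave a very slow point in its place.

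**5.2. Slow Convergence Theorem:** *Let $n\ge2$ and $m\ge n+3$, and let $g$ be any real function on $(0,1)$. Then there is a problem with $m$ spanning vertices in $E^n$ for which $S(\varepsilon)>g(\varepsilon)$ for a sequence of values $\varepsilon\to0$. Indeed, for small $\delta_0$, the chain problem has this property for all $\delta$ in a dense $G_\delta$ subset of $(0,\delta_0)$.*

*Proof.* Put $\theta(\delta)=a_{q-1}/a_{q-2}$. We have $a_k=\log(1/\delta)+b_k(\delta)$, where $b_k=\log|V_k(0)|$ is continuously differentiable up to $\delta=0$. Also $b_{q-1}(0)\ne b_{q-2}(0)$, by the choice of $h$. Hence

$$a_{q-2}^2\,\theta'(\delta)=\frac{b_{q-1}-b_{q-2}}{\delta}+O(\log(1/\delta))\qquad(\delta\to0),$$

and $\theta$ is strictly monotone on $(0,\delta_0)$ if $\delta_0$ is small.

Write $F(\delta)$ and $\tau_\delta$ to show the parameter. The map $T$ is jointly continuous in $(\delta,P)$ for $\delta>0$. By 4.2 and (6), the part of $F(\delta)$ other than the heavy vertices consists exactly of the points whose runs stay in the discs. This part is therefore bounded, and its graph is closed in $(0,\delta_0)\times E^n$.

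Fix an open interval $I\subset(0,\delta_0)$ and an integer $N\ge1$. We shall find an open subinterval on which $S(\varepsilon)>g(\varepsilon)$ for some $\varepsilon<1/N$.

Choose $\delta_1,\delta_2\in I$ with $\theta(\delta_1)>\theta(\delta_2)$. Choose large integers $t,j$ with $t^2/(2j)$ close to the mean of these two values. Let $W(\delta)$ be the set of $P_0$ such that

$$P_0,\dots,P_{t-1}\in D_{q-2},\qquad P_t,\dots,P_{t+j-1}\in D_{q-1},\qquad P_{t+j}=B_q .$$

The sufficient condition of 4.5, applied to $Y=Z_{q-1,j}$, shows that $W(\delta_1)$ is non-empty. The necessary condition shows that $W(\delta_2)$ is empty. By compactness, the set of $\delta$ with $W(\delta)\neq\emptyset$ is closed in $I$. So there are $\delta^*\in I$, a point $P\in W(\delta^*)$, and a sequence $\delta^{(i)}\to\delta^*$ in $I$ with every $W(\delta^{(i)})$ empty.

We claim that $\liminf_i\operatorname{dist}(P,F(\delta^{(i)}))>0$. Otherwise, along a subsequence, there are points $Q_i\in F(\delta^{(i)})$ tending to $P$. Their iterates up to step $t+j$ tend to those of $P$ at $\delta^*$. By 4.2, for large $i$ these iterates lie in the discs with the same indices, and the last one is $B_q$. Then $Q_i\in W(\delta^{(i)})$, a contradiction.

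Fix a positive $\varepsilon<1/N$ smaller than this lower limit. At $\delta^*$, every iterate of $P$ has $f>2.2$. By continuity, $\tau_{\delta^{(i)}}(P)\to\infty$. So for $\delta=\delta^{(i)}$, with $i$ large,

$$\operatorname{dist}(P,F(\delta))>\varepsilon,\qquad \tau_\delta(P)>g(\varepsilon).$$

We may assume $\varepsilon<1/2$, so that the heavy vertices play no part in the first inequality. That inequality then persists for nearby $\delta$ because the graph is closed. The second persists because it consists of finitely many strict inequalities between continuous functions of $\delta$. Since $P\in\Omega$, we have found the required subinterval.

Thus, for each $N$, the set of $\delta$ for which $S(\varepsilon)>g(\varepsilon)$ for some $\varepsilon<1/N$ contains a dense open set. Baire's theorem completes the proof. ∎

Applying 5.2 to $g(\varepsilon)/\varepsilon$, for positive $g$, also excludes every bound $S(\varepsilon)\le Cg(\varepsilon)$ in which $C$ depends on the problem.

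We return finally to the number of failing points. The chain problems show that it need not grow like an integer power of $r$. For five points in the plane, the exponent below is $3/2$.

**5.3.** *Every chain problem satisfies $c\,r^{2-2^{1-q}}\le|F_r|\le C\,r^{2-2^{1-q}}$ for $r\ge1$.*

*Proof.* By 4.2, a failing run from a non-vertex spends $t_k\ge1$ steps in $D_k$ for $k=u,\dots,v-1$ and then lands on $B_v$, where $0\le u<v\le q$.

Only boundedly many runs share these data. Indeed, by 4.4, all but the last boundedly many iterates in $D_k$ lie in the ball of radius $\varrho$ about $B_k$. The backward reconstruction in the proof of 3.3 therefore applies.

For a point of $F_r$ we have $t_{v-1}\le r$, and $t_k\le C\sqrt{t_{k+1}}$ by 4.5. The number of possible data is at most

$$Cr^{1+\frac12+\dots+2^{1-q}}=Cr^{2-2^{1-q}} .$$

Conversely, let $r$ be large. Choose $t_{q-1}\in[r/4,r/2]$, and then successively $t_k\in[\frac c2\sqrt{t_{k+1}},\,c\sqrt{t_{k+1}}]$ for $k=q-2,\dots,0$, with $c$ small. Starting from $Z_{q-1,t_{q-1}}$, repeated use of 4.5 produces a run with these data. It fails within $r$ steps, and different data give different starting points. ∎

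The largest growth allowed by 3.3 arises when the light vertices lie on an axis of symmetry, as four of the vertices do in Kuhn's counterexample [9, 3.5].

**5.4.** *For all $n\ge2$ and $m\ge n+1$, there is a problem with $m$ spanning vertices in $E^n$ for which $|F_r|\ge cr^q$.*

*Proof.* The case $q=0$ is trivial. Otherwise, place $n$ vertices of weight $m$ at the corners of a regular simplex in the hyperplane $x_n=0$, with centre $0$ and circumradius 1. Place vertices of weight 1 on the $x_n$-axis at heights $1,\dots,q+1$. The axis is invariant; let $\psi$ be the map that $T$ induces on heights.

At heights at least 1, the one-sided derivatives of $f$ along the axis are at least $nm/\sqrt2-(q+1)>0$. So the vertices on the axis are non-optimal, their vectors $R_k$ point downwards, and $\psi(y)<y$ for non-integral $y>1$.

By 2.2(a) and the intermediate value theorem, there are $a,b\in(0,1/2)$ such that, for $k=1,\dots,q$,

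$$\psi<k\ \text{ on }(k,k+a],\qquad \psi\big((k,k+1)\big)\supset(k-b,k+1).$$

Each point of $(k-b,k+1)$ thus has an infinite sequence of successive preimages in $(k,k+1)$. This sequence increases, and exceeds $k+a$ from its second term on. On $[k+a,k+1-b]$, the difference $y-\psi(y)$ has a positive lower bound. Hence there is a constant $t^*$ such that the sequence exceeds $k+1-b$ from term $t^*$ on. If $k<q$, it can then be continued into $(k+1,k+2)$.

Going backwards from height 1, we therefore find, for any $t_1,\dots,t_q\ge t^*$, a failing run with exactly $t_k$ iterates in $(k,k+1)$. For large $r$, at least $cr^q$ such choices have $t_1+\dots+t_q\le r$, and they give distinct points of $F_r$. ∎

## References

[1] A. Beck and S. Sabach, "Weiszfeld's method: old and new results," *Journal of Optimization Theory and Applications* 164 (2015) 1–40.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

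[3] J. Brimberg, "The Fermat–Weber location problem revisited," *Mathematical Programming* 71 (1995) 71–76.

[4] J. Brimberg, "Further notes on convergence of the Weiszfeld algorithm," *Yugoslav Journal of Operations Research* 13 (2003) 199–206.

[5] L. Cánovas, R. Cañavate and A. Marín, "On the convergence of the Weiszfeld algorithm," *Mathematical Programming* 93 (2002) 327–330.

[6] R. Chandrasekaran and A. Tamir, "Open questions concerning Weiszfeld's algorithm for the Fermat–Weber location problem," *Mathematical Programming* 44 (1989) 293–295.

[7] S.S. Du, C. Jin, J.D. Lee, M.I. Jordan, B. Póczos and A. Singh, "Gradient descent can take exponential time to escape saddle points," arXiv:1705.10412 (2017).

[8] I.N. Katz, "Local convergence in Fermat's problem," *Mathematical Programming* 6 (1974) 89–104.

[9] H.W. Kuhn, "A note on Fermat's problem," *Mathematical Programming* 4 (1973) 98–107.

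[10] J. Palis, "A differentiable invariant of topological conjugacies and moduli of stability," *Astérisque* 51 (1978) 335–346.

[11] E. Weiszfeld, "Sur le point pour lequel la somme des distances de n points donnés est minimum," *Tôhoku Mathematical Journal* 43 (1937) 355–386.
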